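# EXACT SOLUTION OF LINEAR PROGRAMS WITH MANY INEQUALITY CONSTRAINTS IN $O(m^{1+\epsilon}n)+2^{O(m^{1+\epsilon})}$ EXPECTED OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a linear program with $m$ variables, $n$ inequality constraints, and arbitrary real data. Constraint reduction makes search directions cheap, but each iteration still spends about $mn$ operations on finding the constraints that matter. For exact solution, the best known leading term as $n$ grows is Clarkson's $m^2n$, the cost of about $m$ such passes. We show that, for every fixed $\epsilon>0$, a randomized algorithm solves the program exactly in an expected $O(m^{1+\epsilon}n)+2^{O(m^{1+\epsilon})}$ real arithmetic operations and comparisons. No nondegeneracy or conditioning assumption is made, and the leading term is optimal up to the factor $m^\epsilon$. The bound improves on Clarkson's only when $n$ is at least $2^{Cm^{1+\epsilon}}$ for a constant $C$, and it relies on fast matrix multiplication. The main tool is a partition of the constraints, computed within the same bound, with which all but a small fraction of them can be classified as satisfied, active, or violated at any point without being evaluated.

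**Key words.** linear programming, constraint reduction, pricing, fixed dimension, point location, rectangular matrix multiplication

**AMS subject classifications.** 90C05, 90C06, 68Q25, 68W20

## 1. Introduction.

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$. We study the linear program

$$\max\ b^Ty\ \text{ subject to }\ A^Ty\le c \tag{1.1}$$

and its standard form counterpart

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0 \tag{1.2}$$

when $n$ is much larger than $m$. An interior-point iteration on dense data then costs about $m^2n$ operations. Tits, Absil, and Woessner [TAW06] proposed to build the normal matrix from the $M$ most nearly active constraints only. The dominant term in $n$ becomes the cost $mn$ of *pricing*, that is, of evaluating all slacks in order to select constraints and preserve feasibility. This cost is paid at every iteration, as it is in the simplex method and in column generation. The question addressed here is whether the entire solution can cost little more than one pricing pass.

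For approximate solution, a positive answer is known. The interior-point method of [BLSS20] takes $\tilde O(mn+m^3)$ operations, where the hidden factors involve $\log n$ and the logarithms of the accuracy and of bounds on the data. Exact solvers built on approximate ones, such as [DNV20], depend on a condition number of $A$.

For exact solution with arbitrary data, Megiddo [Meg84] obtained a bound linear in $n$, with a factor doubly exponential in $m$. The factor was lowered to $3^{m^2}$ in [Cla86, Dye86]. In 1988, Clarkson [Cla95] obtained the expected leading term $m^2n$ with a constraint reduction scheme that makes $O(m)$ pricing passes. Together with [Kal92, MSW96], his method gives $O(m^2n+e^{O(\sqrt{m\log m})})$; see [GW96]. To our knowledge, the term $m^2n$ has not been lowered since. A strongly polynomial algorithm for linear programming was announced by OpenAI in 2026 and accelerated in [LTF26]. Using it for Clarkson's small subproblems leaves that term unchanged. (In the bound $O(nm^2+m^{50})$ of [LTF26], it is $m$ that counts the inequalities.)

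In this paper the leading term is reduced to $m^{1+\epsilon}n$, for any fixed $\epsilon>0$, at the price of an additive term $2^{O(m^{1+\epsilon})}$ (Theorem 10). Since every correct algorithm must in the worst case read almost all of $A$, this determines the expected number of operations per constraint, as $n\to\infty$, up to a factor $m^\epsilon$. After the same preprocessing, the selection rule of [TAW06] can be applied at any point in an expected $O(mM+n/m^\gamma)+2^{O(m^{1+\epsilon})}$ operations, for any fixed $\gamma$ (Corollary 11).

The approach is to group the constraints into classes that can be priced as a whole. Partitions of this kind are classical in range searching, and we borrow the use of test sets and reweighting from [CW89, Mat92]. The difficulty is to find the class of a constraint in nearly $m$ operations. This is a point location problem [Mei93]. Hopkins, Kane, Lovett, and Mahajan [HKLM20], following [KLM18], solve it with a nearly linear number of linear tests. Their tests are dense and adaptively chosen, however, so that evaluating them costs at least of the order of $m^2$ operations per constraint.

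From those papers we take two ideas: rescaling the test vectors in the manner of Forster [For02], and treating the large inner products in a space of lower dimension. Recursion also appears in the zero-error algorithm of [HKLM20]. What is new in our procedure is that all its dense work consists of a few matrix-vector products, with matrices shared by many constraints, while every other step takes constant time. The shared products can be done together by fast rectangular matrix multiplication.

Section 2 fixes the model of computation and collects the tools. The partition is constructed and analyzed in section 3. In section 4 it is applied to (1.1)–(1.2) and to the selection of nearly active constraints. Section 5 discusses the scope of the results, and one lemma is proved in the appendix.

## 2. Preliminaries.

Let $\mathbf n:=\{1,\dots,n\}$. For $Q\subseteq\mathbf n$, $A_Q$ and $c_Q$ consist of the columns of $A$ and the entries of $c$ indexed by $Q$. Logarithms are to base 2. A *list* may contain repeated entries. Constants in $O(\cdot)$ may depend on parameters declared fixed, and on nothing else.

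An *operation* is an addition, subtraction, multiplication, division, comparison, or copy of real numbers, a standard operation on an integer long enough to address the memory in use, or the drawing of a uniformly random index. We do not round real numbers to integers or extract their roots. All algorithms below always return correct answers; only their running time is random.

We use three known results. The first restates the theorem of Lotti and Romani that the exponent of rectangular matrix multiplication satisfies $\inf_\kappa(\omega(1,1,\kappa)-\kappa)=1$.

**PROPOSITION 1** ([LR83]). *For every fixed $\delta>0$ there is $\kappa$ such that an $N\times N$ matrix can be multiplied by an $N\times t$ matrix in $O(N^{1+\delta}(t+N^\kappa))$ operations.*

The second is the net theorem, applied to intersections of two halfspaces.

**PROPOSITION 2** ([HW87]). *Let $g_1,\dots,g_n\in\mathbb R^d$ and $0<\eta\le1/2$. Draw $O((d/\eta)\log(d/\eta))$ indexes independently and uniformly, with a large enough constant. With probability at least $1/2$, the sample meets every set $\{i: g_i^Tv>0>g_i^Tv'\}$, $v,v'\in\mathbb R^d$, that has more than $\eta n$ elements.*

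For the third, we follow the usual device for handling ties and unboundedness (see [Sei91, MSW96]). Let $y(Q)$ be the point of

$$\{y:\ A_Q^Ty\le c_Q,\ \|y\|_\infty\le\Omega\}$$

at which $(b^Ty,y_1,\dots,y_m)$ is lexicographically largest. It is undefined if this set is empty. For all sufficiently large $\Omega$, either $y(Q)$ is undefined or $y(Q)=y'+\Omega y''$ with $y',y''$ independent of $\Omega$. We take $\Omega$ that large and compute with it as a symbol. Every $Q$ contains a *basis*: a set $B$ with $|B|\le m+1$ such that $y(B)=y(Q)$, or such that both are undefined.

**PROPOSITION 3** ([Cla95]; see also [GW96]). *One can compute $y(Q)$, or find that it is undefined, together with a basis of $Q$, in an expected $O(m^2|Q|)+(2m)^{O(m)}$ operations.*

Here Clarkson's subproblems with $O(m^2)$ constraints are solved by enumeration, and his lower-order terms are absorbed in the two shown.

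Finally, given a dimension $d$, set

$$L:=\lceil\log(4d)\rceil,\qquad N:=32dL. \tag{2.1}$$

The next lemma says that, after rescaling, a constant fraction of any list splits into short sublists, each of which expresses all the others with bounded coefficients. Its proof is in the appendix.

**LEMMA 4.** *Let a list of $K\ge2N$ nonzero vectors in $\mathbb R^d$ be given. In an expected $K^{O(1)}$ operations one can find $t\ge K/(8N)$ disjoint sublists $S_1,\dots,S_t$, called* frames*, with $N$ entries each, and a positive multiple $\hat v$ of each entry $v$ of the frames, with the following property. For every entry $v$ of any frame, and every frame $S_l=(v_1,\dots,v_N)$,*

$$\hat v=\sum_{j=1}^N\lambda_j(v)\,\hat v_j,\qquad |\lambda_j(v)|\le1. \tag{2.2}$$

*The coefficients, which depend on $l$, are computed as well.*

## 3. A partition of the constraints.

### 3.1. Algorithm statement.

In this section a constraint is a vector $g\in\mathbb R^d$, and pricing it at $v\in\mathbb R^d$ means finding the sign of $g^Tv$, an element of $\{-,0,+\}$. We begin with one constraint and a finite list $V$ of test points.

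A *labeling tree* for $V$ is a finite rooted tree that describes a computation on an input $g$. Each internal node does one of two things.

- An *elementary step* is one arithmetic operation or copy, involving registers and constants stored at the node, or a three-way branch on the sign of a register.
- A *product* multiplies a vector of registers by a matrix stored at the node. Its *size* is the larger dimension of that matrix.

Each leaf labels some entries $v$ of $V$. A label must equal the sign of $g^Tv$ for every $g$ that reaches the leaf. The *cost* of the tree is the maximum, over all paths, of the number of elementary steps plus the sum of the sizes of the products. Charging a product its size, and not the square of its size, will be justified by Proposition 1.

Our tree repeats the following iteration. It keeps the largest inner products with one frame exactly and rounds the others.

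**Iteration LABEL.**

*Parameters.* Integer $r\ge1$; $L$ and $N$ from (2.1); $h:=\lceil d^{1-1/r}\rceil$; $p:=h/(16N)$.

*Data.* The input $g\in\mathbb R^d$; the nonempty list $U$ of entries of $V$ not yet labeled, all nonzero.

*Step 1.* Choose a frame. Apply Lemma 4 to the list made of $2N$ copies of each entry of $U$. Draw $l$ uniformly from $\{1,\dots,t\}$, write $S_l=(v_1,\dots,v_N)$, and compute in one product

$$z_j:=g^T\hat v_j,\qquad j=1,\dots,N.$$

*Step 2.* Round the small values. Find the signs of the $z_j$ and sort their absolute values. Let $J$ index $h$ largest ones and let $\tau:=\min_{j\in J}|z_j|$. For each $j\notin J$, find by bisection an integer $q_j\in[-4N,4N]$ such that

$$\Big|z_j-\frac{q_j\tau}{4N}\Big|\le\frac{\tau}{4N}. \tag{3.1}$$

*Step 3.* Reduce the dimension. Set $u:=(z_j)_{j\in J}\in\mathbb R^h$. The comparisons in Step 2 identify $\tau$ as a particular component of $u$ or its negative. Hence, for each entry $v$ of each frame, they determine vectors $f_v^-,f_v^+\in\mathbb R^h$ through

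$$u^Tf_v^\pm=\sum_{j\in J}\lambda_j(v)z_j+\tau\Big(\sum_{j\notin J}\frac{\lambda_j(v)q_j}{4N}\pm\frac14\Big). \tag{3.2}$$

Let $V'$ be the list of all these vectors.

*Step 4.* Label.

(i) If $r=1$, then $h=1$; branch on the sign of $u$, which labels all of $V'$. If $r>1$, run the tree $\mathcal T_{r-1}(V',p/4)$ on the input $u$.

(ii) Whenever $f_v^-$ and $f_v^+$ receive the same label, give that label to the entry of $U$ of which $v$ is a copy.

For $0<\eta\le1/2$, the random tree $\mathcal T_r(V,\eta)$ labels the zero entries of $V$ with $0$. It then performs Iteration LABEL $\lceil2/p\rceil\lceil\log(1/\eta)\rceil$ times, stopping early if $U$ becomes empty. Fresh random choices are made at each node where an iteration begins.

The list $U$, the frames, and the list $V'$ depend on $g$ only through the outcomes of earlier comparisons. They are therefore computed when the tree is built. The only work done on $g$ itself is the product in Step 1, the comparisons in Step 2, the copying of $u$, and the work on $u$ in Step 4(i).

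### 3.2. Analysis.

#### 3.2.1. One constraint.

We first show that the labels are correct and that each iteration makes progress.

**LEMMA 5.** *In Iteration LABEL, for every entry $v$ of the frames,*

$$u^Tf_v^-\le g^T\hat v\le u^Tf_v^+. \tag{3.3}$$

*If $|g^T\hat v|\ge\tau$, these three numbers have the same sign. Let $K:=2N|U|$. For every $g$ and every outcome of Lemma 4, the expected number of entries $v$ of the frames with $|g^T\hat v|\ge\tau$ is at least $pK$.*

*Proof.* By (2.2), $g^T\hat v=\sum_j\lambda_j(v)z_j$. By (3.1) and $|\lambda_j(v)|\le1$, replacing $z_j$ with $q_j\tau/(4N)$ for all $j\notin J$ changes this sum by at most $\tau/4$. This gives (3.3).

The outer terms of (3.3) differ by $\tau/2$. If $\tau=0$, all three numbers are equal. If $|g^T\hat v|\ge\tau>0$, they have the same sign.

Let $\tau_k$ be the $h$th largest value of $|g^T\hat v|$ over $v\in S_k$, so that $\tau=\tau_l$. Every frame $S_k$ with $\tau_k\ge\tau_l$ contains $h$ entries with $|g^T\hat v|\ge\tau$. Since $l$ is uniform, the expected number of such frames is at least $t/2$. The expected number of such entries is thus at least $ht/2\ge hK/(16N)=pK$. $\square$

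**PROPOSITION 6.** *Fix $r\ge1$. Then $\mathcal T_r(V,\eta)$ is a labeling tree for $V$ with the following properties.*

(i) *For every $g\in\mathbb R^d$, the expected fraction of $V$ left unlabeled at the leaf reached by $g$ is at most $\eta$.*

(ii) *Its products have size at most $N$, and its cost is always at most*

$$\Gamma=O\big(d^{1+1/r}L^{2r+1}\log(1/\eta)\big).$$

(iii) *It can be built in an expected $3^\Gamma(2d|V|)^{O(1)}$ operations.*

*Proof.* We use induction on $r$. The labels given in Step 4(i) are correct. Since $\hat v$ is a positive multiple of $v$, (3.3) shows that those given in Step 4(ii) are correct too.

(i) Condition on the start of an iteration. The list $V'$ has at most $2K$ entries. Once the frames and $l$ are chosen, $u$ and $V'$ are fixed. Step 4(i) therefore leaves, in expectation, at most $(p/4)\cdot2K=pK/2$ entries of $V'$ unlabeled, and none if $r=1$.

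Each unlabeled entry of $V'$ affects just one entry $v$ of the frames. By Lemma 5, the expected number of copies $v$ for which $f_v^-$ and $f_v^+$ receive equal labels is at least $pK/2$. Hence the iteration labels an expected fraction at least $p/2$ of $U$. Claim (i) follows from

$$(1-p/2)^{\lceil2/p\rceil\lceil\log(1/\eta)\rceil}\le\eta.$$

(ii) Since $h\le d$, no product at any level has size greater than $N$. Steps 1–3 cost $O(N\log N)=O(dL^2)$. If $r>1$, then $h^{r/(r-1)}\le4d$ and $\log(4/p)=O(L)$, so that Step 4 costs

$$O\big(h^{r/(r-1)}L^{2r-1}\log(4/p)\big)=O(dL^{2r}).$$

An iteration thus costs $O(dL^{2r})$ for every $r\ge1$. The number of iterations is $O((N/h)\log(1/\eta))=O(d^{1/r}L\log(1/\eta))$.

(iii) The tree has depth at most $\Gamma$ and at most $3^{\Gamma+1}$ nodes. Each level of recursion lengthens the list by a factor at most $4N$, so all lists have length at most $(4N)^r|V|$. By Lemma 4, the expected work at each node is polynomial in this length. $\square$

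#### 3.2.2. All constraints and all points.

Let $g_1,\dots,g_n\in\mathbb R^d$ be given. A *labeled partition* for $V$ is a partition of the indexes into classes, together with labels on some entries of $V$ for each class. A label of a class at $v$ must equal the sign of $g_i^Tv$ for all its members $i$. Grouping constraints by the leaf that they reach yields such a partition. The next lemma shows that this can be done in nearly linear time per constraint.

**LEMMA 7.** *Fix $\delta\in(0,1)$ and an integer $r>1/\delta$. One can build $\mathcal T_r(V,\eta)$ and find the leaves reached by any $n'$ given inputs in an expected*

$$O\big(n'd^{1+3\delta}\log(1/\eta)\big)+(1/\eta)^{O(d^{1+\delta})}|V|^{O(1)}$$

*operations. The tree has $(1/\eta)^{O(d^{1+\delta})}$ leaves.*

*Proof.* By Proposition 6, $\Gamma=O(d^{1+\delta}\log(1/\eta))$. This bounds the number of nodes and the cost of building the tree.

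Visit the nodes from the root down, keeping at each node the list of inputs that reach it. Each input has its own registers. An elementary step takes $O(1)$ operations per input. At a product of size $N'\le N$ reached by $t'$ inputs, arrange their operands as the columns of a matrix and pad with zeros. Proposition 1 performs all $t'$ products in

$$O(t'N'N^\delta+N^{\kappa+2})$$

operations. Summed over the nodes, the first term contributes $O(N^\delta\Gamma)$ per input, and $N^\delta=O(d^{2\delta})$. The second contributes $3^{\Gamma+1}N^{O(1)}$ in all. $\square$

Proposition 6 controls only an average over $V$. Reweighting gives a bound for every test point.

**LEMMA 8.** *Fix $\delta\in(0,1)$, let $0<\eta\le1/2$, and let $V$ have $K\ge2$ entries. In an expected*

$$O\big(nd^{1+3\delta}\log(1/\eta)\big)+(1/\eta)^{O(d^{1+\delta})}K^{O(1)}$$

*operations one can compute a labeled partition with $(1/\eta)^{O(d^{1+\delta})}\log K$ classes such that, for every $v\in V$, the classes with no label at $v$ have at most $14\eta n$ members in total.*

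*Proof.* Let $T:=\lceil1/\eta\rceil\lceil\log K\rceil$. If $n<T$, use singleton classes and compute all signs. Otherwise split $\mathbf n$ into $T$ nonempty blocks, each of size at most $2n/T$, and process them in turn. Maintain weights $\pi(v)$, initially $1$, and let $W$ denote their sum.

For the current block, form the list containing $\lceil K\pi(v)/W\rceil$ copies of each $v\in V$. It has at most $2K$ entries. Apply Lemma 7 to this list and this block, and call $v$ labeled if one of its copies is. Let $\phi(v)$ be the fraction of the block that lies in classes with no label at $v$. By Proposition 6(i),

$$\mathbb E\sum_v\frac{\pi(v)}W\,\phi(v)\le2\eta.$$

The sum can be computed from the labels and the class sizes. Repeat with new trees until it is at most $4\eta$; this takes at most two attempts in expectation. Then keep the classes and multiply each $\pi(v)$ by $1+\phi(v)$.

Each block multiplies $W$ by at most $1+4\eta$. Also, $1+\phi\ge2^\phi$ for $\phi\in[0,1]$. Writing $\phi_k$ for the fractions in block $k$, we obtain, for every $v$,

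$$\sum_{k=1}^T\phi_k(v)\le\log K+T\log(1+4\eta)\le7\eta T.$$

Multiplying by the block size $2n/T$ gives the claimed bound. The operation count and the number of classes follow from Lemma 7. $\square$

It remains to choose test points that account for all of $\mathbb R^d$.

**THEOREM 9.** *Fix $\epsilon>0$. Let $g_1,\dots,g_n\in\mathbb R^d$ and $0<\eta\le1/2$, and set $\Phi:=(1/\eta)^{Cd^{1+\epsilon}}$, where $C$ is a large enough constant depending only on $\epsilon$. In an expected*

$$O\big(nd^{1+\epsilon}\log(1/\eta)\big)+\Phi$$

*operations one can compute a partition of $\mathbf n$ into at most $\Phi$ classes, a table of labels, and a set $R\subseteq\mathbf n$ with $|R|\le(d/\eta)^{O(1)}$, such that the following hold for every $\xi\in\mathbb R^d$.*

(i) *In at most $\Phi$ operations, each class can be declared either* undecided *or* decided*, in the latter case with a sign equal to that of $g_i^T\xi$ for all its members. The undecided classes have at most $\eta n$ members in total.*

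(ii) *If $g_i^T\xi\le0$ for all $i\in R$, then $g_i^T\xi>0$ for at most $\eta n$ indexes $i\in\mathbf n$.*

*Proof.* We may assume $\epsilon<1$. Let $\delta:=\epsilon/4$ and $\eta_0:=\eta/(29d^2)$. Draw $R$ as in Proposition 2, with parameter $\eta_0$. Let $G$ consist of the vectors $g_i$, $i\in R$, and the $d$ coordinate vectors. For every $d-1$ linearly independent members of $G$, put into $V$ a nonzero vector orthogonal to them, and its negative. Then $|V|\le(d/\eta)^{O(d)}$. Apply Lemma 8 to $V$, with parameter $\eta_0$.

Say that $R$ *separates* a pair $(v,v')$ if $g_i^Tv>0>g_i^Tv'$ for some $i\in R$. Check the following condition, using the class sizes.

> $(*)$ For every pair $(v,v')$ of test points not separated by $R$, the classes labeled $+$ at $v$ and $-$ at $v'$ have at most $\eta_0n$ members in total.

Since labels are correct, $(*)$ holds whenever $R$ has the property in Proposition 2. If $(*)$ fails, start again. The expected number of attempts is at most two. The operation count follows from Lemma 8, because $\log(1/\eta_0)=O(d^\delta\log(1/\eta))$.

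Now let $\xi\neq0$; the case $\xi=0$ is trivial. Define the cone

$$\mathcal C(\xi):=\{v:\ \text{for each }g\in G,\ g^Tv\text{ is zero or has the sign of }g^T\xi\}.$$

It is pointed, because $G$ contains the coordinate vectors, and $\xi$ lies in its relative interior. Its extreme rays are spanned by members of $V$.

Find $v_1\in V\cap\mathcal C(\xi)$ by scanning $V$, and subtract from $\xi$ the largest multiple of $v_1$ that leaves the result in $\mathcal C(\xi)$. The multiple is positive and finite, and the cone of the result is a proper face of $\mathcal C(\xi)$. Repeating this at most $d$ times gives

$$\xi=\sum_{k=1}^e\alpha_kv_k,\qquad \alpha_k>0,\quad v_k\in V\cap\mathcal C(\xi),\quad e\le d. \tag{3.4}$$

(i) Declare a class decided if it has labels at all of $v_1,\dots,v_e$ and these do not include both $+$ and $-$. By (3.4), the labels then determine the sign of $g_i^T\xi$ for all its members. No pair of points of $\mathcal C(\xi)$ is separated by $R$. By Lemma 8 and $(*)$, the undecided classes therefore have at most $(14d+d^2)\eta_0n\le\eta n$ members. The work is polynomial in $d$, $|R|$, $|V|$, and the number of classes, hence at most $\Phi$.

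(ii) Under the hypothesis, $g_i^Tv_k\le0$ for all $i\in R$ and all $k$, so $R$ does not separate $(v_k,-v_k)$. An index $i$ with $g_i^Tv_k>0$ lies in a class that lacks a label at $v_k$ or at $-v_k$, or else in a class labeled $+$ at $v_k$ and $-$ at $-v_k$. By Lemma 8 and $(*)$, there are at most $29\eta_0n$ such indexes. If $g_i^T\xi>0$, then $g_i^Tv_k>0$ for some $k$. The total is thus at most $29d\eta_0n\le\eta n$. $\square$

## 4. An exact constraint-reduced algorithm.

### 4.1. Algorithm statement.

Fix $\epsilon>0$ and $\gamma\ge0$. Set

$$d:=m+2,\qquad g_i:=(a_i,\,-c_i,\,1),\qquad \eta:=(2m)^{-\gamma-4}.$$

The *preprocessing* consists of applying Theorem 9 to these data, with $\epsilon/2$ in place of $\epsilon$. Since $\log(1/\eta)=O(m^{\epsilon/2})$, we have $\Phi=2^{O(m^{1+\epsilon})}$, and the expected cost of preprocessing is

$$O(m^{1+\epsilon}n)+2^{O(m^{1+\epsilon})}. \tag{4.1}$$

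Each class is stored as a list, along with its size. Starting from $Q:=R$, we then repeat the following iteration. It is the outer loop of [Cla95], with the pricing pass replaced by the use of the partition.

**Iteration REDUCE.**

*Data.* An index set $Q$ with $R\subseteq Q\subseteq\mathbf n$.

*Step 1.* Compute $y(Q)=y'+\Omega y''$ and a basis of $Q$ by Proposition 3. If $y(Q)$ is undefined, stop.

*Step 2.* Apply Theorem 9(i) at $\xi':=(y',1,0)$ and at $\xi'':=(y'',0,0)$. Evaluate $g_i^T\xi'$ and $g_i^T\xi''$ for the members of those classes that are undecided at either point. List the violated constraints,

$$I:=\{i:\ g_i^T\xi''>0\}\ \cup\ \{i:\ g_i^T\xi''=0,\ g_i^T\xi'>0\}.$$

*Step 3.* If $I$ is empty, stop. Otherwise set $Q^+:=Q\cup I$.

### 4.2. Complexity.

We can now prove the main result.

**THEOREM 10.** *Fix $\epsilon>0$. There is a randomized algorithm that, for all real data $(A,b,c)$, either returns optimal solutions of (1.1) and (1.2), or reports correctly that (1.1) is infeasible or that it is unbounded. Its expected number of operations is*

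$$O(m^{1+\epsilon}n)+2^{O(m^{1+\epsilon})}.$$

*Proof.* Preprocess with $\gamma=0$ and run Iteration REDUCE. Let $B$ be a basis of $\mathbf n$. We claim that $I$ meets $B$ whenever $I$ is nonempty.

Suppose instead that $y(Q)$ satisfies all constraints in $B$. Then $y(B)$ is defined, and so $y(B)=y(\mathbf n)$. In the lexicographic order used to define these points,

$$y(Q)\le y(B)=y(\mathbf n)\le y(Q).$$

Thus $y(Q)=y(\mathbf n)$, and $I$ is empty. This proves the claim. Since $I$ is disjoint from $Q$, each iteration but the last adds a new member of $B$ to $Q$. There are therefore at most $m+2$ iterations.

The point $y(Q)$ satisfies the constraints in $R$. Theorem 9(ii), applied at $\xi'+\Omega\xi''$, gives $|I|\le\eta n$. Hence $|Q|\le|R|+(m+1)\eta n$ throughout, and Step 1 takes an expected $O(m^3\eta n)+(2m)^{O(m)}$ operations. Step 2 takes $O(\Phi+m\eta n)$, because a decided class is opened only if all its members belong to $I$. All iterations together take an expected

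$$O(m^4\eta n)+2^{O(m^{1+\epsilon})}=O(n/m^\gamma)+2^{O(m^{1+\epsilon})} \tag{4.2}$$

operations.

If the algorithm stops in Step 1, then (1.1) is infeasible. Otherwise $y(\mathbf n)=y'+\Omega y''$. Its objective value is nondecreasing in $\Omega$, so $b^Ty''\ge0$. If $b^Ty''>0$, then (1.1) is unbounded.

If $b^Ty''=0$, the optimal value is $b^Ty'$. A ratio test, costing $O(mn)$ operations, gives a real $\Omega_0$ for which $y'+\Omega_0y''$ is feasible and hence optimal. The constraints in the last computed basis give by themselves the same optimal value. By duality, (1.2) has an optimal basic solution supported on that basis, and enumeration finds it in $2^{O(m)}$ operations. Adding (4.1) completes the proof. $\square$

*Remark 1.* The leading term cannot be lower than $m(n-m)$. Indeed, maximize $\sum_jy_j$ subject to the $m$ constraints $y_j\le1$ and $n-m$ copies of $0^Ty\le1$. Replacing any one zero coefficient in these copies by $2$ changes the optimal solution, so a correct algorithm must read them all.

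*Remark 2.* The preprocessing does not involve $b$. Once it has been done, for any fixed $\gamma$, the optimal value and the nonzero components of an optimal $x$ (when they exist) can be found for each new $b$ within the bound (4.2).

### 4.3. The most nearly active constraints.

The partition also serves the rule of [TAW06], which selects $M$ constraints with smallest slacks $s_i(y):=c_i-a_i^Ty$.

**COROLLARY 11.** *Fix $\epsilon>0$ and $\gamma\ge0$. After preprocessing at expected cost (4.1), for any $y\in\mathbb R^m$ and $M\in\mathbf n$, the indexes of $M$ smallest slacks at $y$ can be found in an expected $O(mM+n/m^\gamma)+2^{O(m^{1+\epsilon})}$ operations.*

*Proof.* For any real $\theta$, we have $g_i^T(y,1,\theta)=\theta-s_i(y)$. By Theorem 9(i), the constraints with slack below $\theta$, and those with slack equal to $\theta$, can be counted in $O(\Phi+m\eta n)$ operations. They can be listed with $O(1)$ further operations each.

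Draw $k:=\lceil1/\eta\rceil$ indexes independently and uniformly, and sort their slacks. By bisection, using $O(\log(2m))$ counts, find the least sampled slack $\theta$ such that at least $M$ slacks are at most $\theta$. Set $\theta:=+\infty$ if there is none. List and evaluate the constraints with slack below $\theta$. If there are at least $M$, select $M$ smallest in linear time. Otherwise complete the list with constraints of slack $\theta$.

To bound the length of the list, rank the constraints by slack. Let $P$ be the first sampled rank that is at least $M$, or $n+1$ if there is none. Fewer than $P$ constraints have slack below $\theta$, and

$$\mathbb E(P-M)\le\sum_{j=1}^n(1-j/n)^k\le\frac n{k+1}\le\eta n.$$

The stated bound follows. $\square$

## 5. Discussion.

For $n$ large relative to $m$, a linear program with arbitrary real data can be solved exactly for the price of about $m^\epsilon$ pricing passes, where the best previous bound corresponds to $m$ passes. The number of iterations is not reduced. The saving comes from the fact that, after preprocessing, an iteration evaluates only a small fraction of the constraints.

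The objective plays almost no role in section 4. With a strictly convex quadratic objective to be minimized, each feasible reduced problem has a unique solution and bases have at most $m+1$ elements. Clarkson's algorithm applies as well, with its small subproblems solved by enumerating active sets. The same proof therefore gives the bound of Theorem 10 for such quadratic programs.

The results are theoretical, and three restrictions should be kept in mind. First, we count operations on real numbers and make no claim about bit complexity. Second, fast matrix multiplication is essential to the proof. If Proposition 1 is replaced by a square multiplication algorithm with exponent $\omega$, the leading term becomes $m^{\omega-1+\epsilon}n$. Strassen's algorithm thus gives $m^{1.81}n$, and the classical algorithm gives no improvement.

Third, and most important, the additive term is exponential. It comes from the size of the labeling tree, and it confines the improvement over Clarkson's bound to $n\ge2^{Cm^{1+\epsilon}}$. We have not been able to make this term polynomial. Theorem 9 prepares for pricing at every point, whereas Iteration REDUCE uses only $O(m)$ points, taken from nested relaxations. Whether this can be exploited to obtain $O(m^{1+\epsilon}n)+m^{O(1)}$ operations remains open.

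## Appendix. Proof of Lemma 4.

Given a list $Z$ of nonzero vectors with positive weights $w_v$, let $H_Z:=\sum_{v\in Z}w_vvv^T$. The *leverage* of $v\in Z$ is $w_vv^TH_Z^+v$, where $H_Z^+$ is the pseudoinverse. It does not increase when further weighted vectors are appended to $Z$.

We use the frame scaling algorithm of Dadush and Ramachandran [DR24, Theorems 1.3 and 2.4], in coordinates on the span of $Z$, with uniform marginals and precision $1/|Z|$. Its rounding step serves only to control bit lengths and is omitted. In a number of operations polynomial in $|Z|$ and $d$, it returns one of the following:

- positive weights for which all leverages are at most $2\operatorname{rank}(Z)/|Z|$;
- a nonempty sublist $Z'$ with $|Z'|/\operatorname{rank}(Z')>|Z|/\operatorname{rank}(Z)$.

In the second case the rank drops, and we call the algorithm again on $Z'$. After at most $d$ calls, we have a nonempty weighted sublist of the original $Z$ whose leverages are at most $2d/|Z|$.

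Apply this to the given list, remove the sublist found, and repeat as long as more than $K/2$ entries remain. Let $Y$ be the union of the removed sublists, with their weights. Then $K/2\le|Y|\le K$ and

$$w_vv^TH_Y^+v\le4d/K\qquad\text{for all }v\in Y. \tag{A.1}$$

Next, permute $Y$ at random and cut it into $\lfloor|Y|/N\rfloor\ge K/(4N)$ groups of $N$ entries, discarding the remainder. Call a group $S$ *good* if $H_S-(N/(2K))H_Y$ is positive semidefinite. This can be tested by Gaussian elimination.

We bound the probability of a bad group by the matrix Chernoff inequality for sampling without replacement [Tro11, Theorem 2.2]. Suppose $N$ matrices are sampled from a finite family of positive semidefinite matrices of order at most $d$ and norm at most $\beta$, and the expected sum has least eigenvalue $\mu$. The inequality states that the sum has least eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8\beta)}$.

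Apply it to the matrices $w_vvv^T$, in coordinates on the span of $Y$ in which $H_Y$ is the identity. By (A.1), we may take $\beta=4d/K$, and $\mu=N/|Y|\ge N/K$. A group is therefore bad with probability at most

$$de^{-N/(32d)}=de^{-L}\le1/4.$$

With probability at least $1/2$, at least half of the groups are good. Repeat until this occurs, and take the good groups as frames. Their number is at least $K/(8N)$.

For a frame $S$, an entry $v'\in S$, and any entry $v$ of the frames, set

$$\sigma(v,v'):=w_{v'}\,v'^TH_S^+v.$$

Since $S$ is good, $H_S$ and $H_Y$ have the same range. Hence $v=\sum_{v'\in S}\sigma(v,v')v'$, and

$$\sum_{v'\in S}\sigma(v,v')^2\frac{w_v}{w_{v'}}=w_vv^TH_S^+v\le\frac{2K}N\cdot\frac{4d}K\le1.$$

It follows that the system

$$|\sigma(v,v')|\,\rho_v\le\rho_{v'}\qquad\text{for all entries }v,v'\text{ of the frames} \tag{A.2}$$

has the positive solution $\rho_v=\sqrt{w_v}$.

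A solution can also be found without square roots. Give the arc $(v,v')$ the weight $|\sigma(v,v')|$. Because (A.2) has a positive solution, the product of the weights around any cycle is at most $1$. Let $\rho_{v'}$ be the largest product along a path ending at $v'$, the empty path having product $1$. These numbers are positive and satisfy (A.2). The Bellman–Ford recursion computes them with $O(K^3)$ multiplications and comparisons.

Finally, set $\hat v:=\rho_vv$. For every frame $S$,

$$\hat v=\sum_{v'\in S}\frac{\sigma(v,v')\rho_v}{\rho_{v'}}\,\hat v',$$

and by (A.2) all coefficients have absolute value at most $1$. Since $K\ge d$, the expected number of operations is $K^{O(1)}$. $\square$
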